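# Sharp limits on the risk saving of adaptive step-stress Bayesian sampling plans under type-I censoring

Claude

*Autonomous unpublished manuscript*

## Abstract

In the Bayesian reliability acceptance sampling plan of Das and Pradhan, the stress is raised if few items have failed by an inspection time. Their computed savings over conventional plans are below 2.4%. We determine the largest saving possible in their model, with exponential lifetimes, type-I censoring and an acceleration factor that is uniform on $(1,l)$ and independent of the failure rate. For every prior of the failure rate, every nondecreasing acceptance loss and all costs, no stress policy reduces the Bayes risk of the best non-accelerated plan by more than the factor $G=(1+\sqrt{2l-1})/2$.

The constant is sharp in two ways. In some instances their plan beats both conventional plans by a factor arbitrarily close to $G$. In others their optimal plan is itself beaten by such a factor, by the opposite rule of raising the stress only after an early failure. For other bounded priors of the acceleration factor we find the best constant to within an additive 2. We also construct large savings for a gamma prior with quadratic loss and, for large $l$ and a two-point prior, with free acceleration and no salvage value.

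## Abbreviation & Notation

| | |
|---|---|
| BSPAA | plan that raises the stress at $t_1$ if fewer than $m$ items have failed |
| CBSP | conventional plan that never raises the stress |
| CBSPA | conventional plan that always raises the stress at $t_1$ |
| $R_B,\ R_1,\ R_2$ | optimal Bayes risks of BSPAA, CBSP and CBSPA |
| $R_{\rm rev}$ | optimal Bayes risk when the rule of BSPAA is reversed |
| $R^*$ | optimal Bayes risk over all stress policies |
| $RRS_i$ | relative risk saving $1-R_B/R_i$, $i=1,2$ |
| $\lambda,\ \phi$ | failure rate at normal stress, acceleration factor |
| $D_1,\ D,\ \tau$ | number of failures by $t_1$, total number of failures, test duration |

## 1. Introduction

A reliability acceptance sampling plan uses a life test to decide whether a lot is accepted. In the decision-theoretic approach, the plan minimizes the Bayes risk, which adds the cost of the test to the loss from the decision. For exponential lifetimes, Lam [7] obtained such plans under type-I censoring. Lin et al. [9] optimized the decision function as well, and Liang and Yang [8] treated hybrid censoring.

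Reliable items fail slowly, so part of the test may be run at a higher stress. Bayesian design of such partially accelerated tests goes back to DeGroot and Goel [5]. Chen et al. [2] and Prajapati and Kundu [11] designed Bayesian sampling plans for simple step-stress tests under type-II censoring.

Das and Pradhan [3] introduced the BSPAA, which works under type-I censoring and raises the stress only when few early failures are seen. It contains the CBSP and the CBSPA as special cases. The largest relative risk saving in their tables is 2.36%. Das et al. [4] carried the rule over to type-II censored competing risks and report savings of up to about 2.5%.

These comparisons are numerical. They leave open whether the saving is always small and whether a better stress rule could save much more. To our knowledge, no sharp bound is known for either question. We answer both in the model of [3]. For $\phi$ uniform on $(1,l)$, we prove that

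$$
\sup\frac{R_1}{R^*}=\sup\frac{\min\{R_1,R_2\}}{R_B}=\sup\frac{R_B}{R_{\rm rev}}=\frac{1+\sqrt{2l-1}}{2}. \tag{1}
$$

The suprema are over the prior of $\lambda$, the nondecreasing acceptance loss and the costs. The class defining $R^*$ allows continuous monitoring, any number of stress changes, a separate stress for each item and even knowledge of $\phi$. Thus a single inspection can deliver the largest saving available to any stress policy, but the rule of [3] can also miss the whole of that saving.

The general bound uses simulation of one experiment by another, in the sense of Blackwell [1], and the distribution of total time on test found by Epstein and Sobel [6].

Section 2 gives the model. Section 3 proves the bound, and Section 4 shows that it is sharp. Section 5 treats the quadratic loss function and the case of free acceleration. Section 6 gives numerical values, and Section 7 concludes. The longer proofs are in the appendices.

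## 2. Model and Assumptions

An *instance* consists of the following.

- Independent priors for $\lambda\in(0,\infty)$ and $\phi\in[1,l]$, where $1<l<\infty$. They need not have densities.
- A positive nondecreasing acceptance loss $h$ with $E[h(\lambda)]<\infty$.
- A rejection cost $C_r>0$, an item cost and a salvage value with $C_s>v_s\ge0$, a cost per unit time $C_t\ge 0$, and an acceleration cost $C_a\ge0$.

A plan fixes a sample size $n$ and a censoring time $t$. Given $\lambda$, the lifetimes $X_1,\dots,X_n$ at normal stress are independent exponential variables with rate $\lambda$. Under the cumulative exposure model [10], item $i$ fails at the time $u$ for which

$$\int_0^u\psi_i(v)\,dv=X_i.$$

Here $\psi_i=1$ at normal stress and $\psi_i=\phi$ at the raised stress. The test ends at the time $\tau$, which is the earlier of $t$ and the failure time of the last item.

Let $a=1$ denote acceptance and $a=0$ rejection, and let $N_a$ be the number of items whose stress is raised. The loss, as in equation (4) of [3], is

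$$
a\,h(\lambda)+(1-a)C_r+n(C_s-v_s)+v_sD+C_t\tau+C_aN_a. \tag{2}
$$

Its expectation is the Bayes risk. We call the expectation of the first two terms the *terminal risk*.

A BSPAA $(n,t_1,t_2,m)$ has $0\le t_1\le t_2=t$ and $0\le m\le n$. It starts at normal stress and raises the stress of all survivors at $t_1$ if $D_1<m$. The CBSP has $m=0$ and the CBSPA has $m=n$. We call these two *conventional*. A *reversed plan* raises the stress at $t_1$ if $D_1\ge m$. In these four classes the decision depends only on the observed failure times.

A *general plan* may use any nonanticipating values $\psi_i(u)\in[1,\phi]$. Both these values and the decision may depend on the failure history and on a random element $\xi$ that includes $\phi$ and is independent of $(\lambda,X_1,\dots,X_n)$. This covers randomization and intermediate stress levels. The values of $n$ and $t$ are still fixed in advance.

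As in [3], every class includes the two decisions made without sampling. The optimal risks are infima over the classes, so

$$
R^*\le R_B\le\min\{R_1,R_2\},\qquad R^*\le R_{\rm rev},\qquad R_1\le\min\{C_r,E[h(\lambda)]\}. \tag{3}
$$

## 3. Lower bound on the Bayes risk

Let $Q$ be the quantile function of $\phi$. Since $Q\ge1$, there is a unique $p\in(0,1]$ with

$$\int_0^pQ(u)\,du=1.$$

Put $G=1/p$ and $\rho=Q(p)$. If $\phi$ is uniform on $(1,l)$, then $p+(l-1)p^2/2=1$, which gives

$$\rho=\sqrt{2l-1},\qquad G=\frac{\rho+1}{2}.$$

If $\phi$ is a constant, then $G=\phi$.

**Theorem 3.1.** *For every instance the following hold.*

1. *If $\phi$ is uniform on $(1,l)$, then $R_1\le G\,R^*$.*
2. *The same bound holds if $\phi$ is a constant, or if $C_t=0$.*
3. *For every prior of $\phi$ on $[1,l]$, $R_1\le(G+2)R^*$.*

### 3.1 Risk of a general plan

Fix $n$, and let $Z=\max_iX_i$ and $S=\sum_iX_i$. Define

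$$
A=n(C_s-v_s),\qquad V(s)=n\,v_sE[1-e^{-\lambda s}],\qquad T(s)=C_tE[\min\{Z,s\}].
$$

Let $F(s)$ be the least terminal risk based on $(\min\{X_i,s\})_{i\le n}$, and let $F_\infty$ be the least terminal risk based on the complete sample. The function $V$ is concave and nondecreasing, with $V(0)=0$. The function $F$ is nonincreasing, with $F\ge F_\infty$. The best CBSP with $n$ items and censoring time $s$ has risk $A+V(s)+T(s)+F(s)$.

**Lemma 3.2.** *A general plan with $n$ items and censoring time $t$ has Bayes risk at least*

$$
A+V(t)+E\big[T(\phi t)/\phi\big]+E[F(\phi t)]. \tag{4}
$$

*Proof.* Every item with $X_i\le t$ fails during the test, so $v_sE[D]\ge V(t)$. Since $\psi_i\le\phi$, we have $\tau\ge\min\{Z,\phi t\}/\phi$.

An item with $X_i>\phi t$ cannot fail during the test. Hence, almost surely, the history and the decision can be computed from $\xi$ and $(\min\{X_i,\phi t\})_{i\le n}$. Conditioning on $\xi$ does not change the law of $(\lambda,X_1,\dots,X_n)$. The conditional terminal risk is therefore at least $F(\phi t)$. The acceleration cost is nonnegative. ∎

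### 3.2 Replacing time by items

Acceleration can end the test early by making all the items fail. A longer non-accelerated test does not reproduce this saving, so we also compare with tests that use more items. Put $\kappa_1=1$ and $\kappa_K=1/(K-1)$ for $K\ge2$.

**Lemma 3.3.** *For every $s>0$ and every integer $K\ge1$,*

$$
R_1\le KA+KV(s/K)+\kappa_KT(s)+F(s)+(K-1)F_\infty. \tag{5}
$$

*Proof.* For $K=1$ the right side is the risk of a CBSP. Let $K\ge2$.

The likelihood of the complete sample is $\lambda^ne^{-\lambda S}$. The derivative in $S$ of the posterior mean of $h(\lambda)$ is $-\mathrm{Cov}(h(\lambda),\lambda\mid S)\le0$. So there is $w\in[0,\infty]$ such that rejecting exactly when $S\le w$ has terminal risk $F_\infty$. If $w$ is $0$ or $\infty$, then $R_1\le F_\infty$ by (3), and (5) follows. Otherwise let $\eta=P(S\le w)$. By (3),

$$\eta R_1\le\eta C_r\le F_\infty. \tag{6}$$

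Consider the CBSP with $Kn$ items and censoring time

$$u=\min\Big\{\frac sK,\ \frac{w}{(K-1)n}\Big\}.$$

We claim that its terminal risk is at most $F(s)$.

**Case 1: $u=s/K$.** Split the items into $n$ ordered groups of size $K$. If the first item in the order of a group to fail by $u$ has position $j$ and lifetime $X$, record $(j-1)u+X$. If no item of the group fails, record $s$. By memorylessness, the $n$ records form an exponential sample censored at $s$. This proves the claim.

**Case 2: $u=w/((K-1)n)$.** Let $S'$ be the total time on test of the $Kn$ items at their $n$th failure, in the absence of censoring. Given $\lambda$, it is gamma with shape $n$ and rate $\lambda$ [6], as is $S$. If the $n$th failure occurs by time $u$, then $S'$ is observed. If not, more than $(K-1)n$ items survive to $u$, so $S'>w$. The rule that rejects exactly when $S'\le w$ can therefore be applied. Its terminal risk is $F_\infty\le F(s)$.

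The claim gives

$$R_1\le KA+KV(s/K)+C_tu+F(s). \tag{7}$$

On the event $S>w$ we have $Z>w/n$, and so $\min\{Z,s\}\ge(K-1)u$. Thus $(1-\eta)C_tu\le\kappa_KT(s)$. Multiplying (7) by $1-\eta$ and adding (6) proves (5). ∎

### 3.3 Averaging over non-accelerated plans

Let $Y=Q(pU)$, where $U$ is uniform on $(0,1)$. Thus $Y$ is drawn from the lowest fraction $p$ of the prior of $\phi$. It satisfies

$$
E[Y]=G,\qquad E[g(Y)]\le G\,E[g(\phi)]\quad\text{for every } g\ge0. \tag{8}
$$

If $\phi$ is uniform on $(1,l)$, then $Y$ is uniform on $(1,\rho)$.

**Lemma 3.4.** *If $\phi$ is uniform on $(1,l)$, there is a random positive integer $K$ with $E[K]=G$ and*

$$
E[\kappa_K]\,P(Y>z)\le G\,E\big[\phi^{-1}\mathbf 1\{\phi>z\}\big]\qquad\text{for all } z>0. \tag{9}
$$

The proof is in Appendix A.

*Proof of Theorem 3.1.* A plan that collects no data has risk at least $R_1$. So fix $n\ge1$ and $t>0$. It suffices to bound $R_1$ by the stated multiple of (4). Applying (8) to $g(y)=F(yt)-F_\infty$ gives

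$$
E[F(Yt)]+(G-1)F_\infty\le G\,E[F(\phi t)]. \tag{10}
$$

In each part we put $s=Yt$ in (5) and take expectations.

*Part 1.* Take $K$ from Lemma 3.4, independent of $Y$. The first term of (5) has mean $GA$. By concavity,

$$KV(Yt/K)\le KV(t)+tV'(t)(Y-K),$$

so the second term has mean at most $GV(t)$. Since $T(yt)=C_t\,t\int_0^yP(Z>zt)\,dz$, integrating (9) against $C_t\,t\,P(Z>zt)\,dz$ gives

$$E[\kappa_K]\,E[T(Yt)]\le G\,E[T(\phi t)/\phi].$$

The last two terms are bounded by (10). Hence $R_1$ is at most $G$ times (4).

*Part 2.* Take $K=1$, and use $V(Yt)\le YV(t)$ and (8). The time term is zero if $C_t=0$. It equals $G\,T(\phi t)/\phi$ if $\phi$ is a constant.

*Part 3.* Take $K=\lceil Y\rceil+1$. Then $E[K]\le G+2$, $V(Yt/K)\le V(t)$ and $\kappa_K\le1/Y$. By (8), the time term has mean at most $G\,E[T(\phi t)/\phi]$. By (10), the last two terms have mean at most $G\,E[F(\phi t)]+2F_\infty\le(G+2)E[F(\phi t)]$. ∎

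## 4. Sharpness of the bound

**Theorem 4.1.** *Fix any prior of $\phi$ on $[1,l]$ and any $G'<G$.*

1. *There is an instance with this prior of $\phi$ and with $C_a=0$ in which $\min\{R_1,R_2\}>G'R_B$.*
2. *There is an instance with this prior of $\phi$ and with $C_a=C_t=0$ in which $R_B>G'R_{\rm rev}$.*

*In both parts the better plan can be taken to have $m=1$.*

The proof is in Appendix B. Its main step is to construct a prior of $\lambda$ and a loss for which a test with total exposure $x$ has terminal risk close to $(\rho-x)^+$. A plan that pays for all its exposure then has risk at least about $x+(\rho-x)^+\ge\rho$. A plan that pays for exposure $1$, but obtains exposure $\phi$ on the lots where it matters, has risk about

$$
1+E[(\rho-\phi)^+]=1+\int_0^p(\rho-Q(u))\,du=\rho/G. \tag{11}
$$

The two parts differ in which lots cause the cost of destroyed items. In part 1 they are rare, very poor lots. These fail early, and the BSPAA does not accelerate them. In part 2 they are the good lots. These seldom fail early, so every BSPAA with $m\ge1$ accelerates them, while the reversed plan does not.

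Combining Theorems 3.1 and 4.1 with (3) gives the main result.

**Corollary 4.2.** *If $\phi$ is uniform on $(1,l)$, then (1) holds. In particular,*

$$
\sup RRS_1=\sup\,\min\{RRS_1,RRS_2\}=1-\frac{2}{1+\sqrt{2l-1}}.
$$

*If $\phi$ is a constant, the three suprema in (1) equal $\phi$. For any other prior of $\phi$ on $[1,l]$, they lie in $[G,G+2]$.*

## 5. Savings for the quadratic loss function and for free acceleration

The computations in [3] use a gamma prior for $\lambda$ and the loss $h(\lambda)=a_0+a_1\lambda+a_2\lambda^2$. Large savings occur within this family too.

**Theorem 5.1.** *Let $\phi$ be uniform on $(1,l)$ and let $G'<l^{1/3}$. There is an instance with a gamma prior for $\lambda$, with $h(\lambda)=a_2\lambda^2$ and with $C_a=0$, in which $\min\{R_1,R_2\}>G'R_B$.*

The proof is in Appendix C.

In Theorems 4.1 and 5.1 the salvage value is close to the item cost. For the opposite case $C_a=v_s=0$, Das and Pradhan [3, Section 8] conclude from their computations that the BSPAA is equivalent to the CBSPA. This does not extend to general priors and losses. For large $l$, the ratio of the risks can come within a logarithmic factor of $G$.

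**Theorem 5.2.** *Let $\phi$ be uniform on $(1,l)$, with $l$ sufficiently large. There is an instance with $C_a=v_s=0$ and a two-point prior for $\lambda$ in which*

$$\min\{R_1,R_2\}\ge\frac{\sqrt l}{41\log l}\,R_B.$$

The proof is in Appendix D. In this instance, raising the stress only serves to end the test of a good lot quickly. Suspect lots stay at normal stress, where $\lambda$ is not confounded with $\phi$.

## 6. Numerical values and comparisons

Table 1 evaluates the results at the values of $l$ used in the sensitivity study of [3].

**Table 1.** Largest simultaneous saving over CBSP and CBSPA, for $\phi$ uniform on $(1,l)$

| $l$ | $G$ | Exact supremum, $1-1/G$ | Approached with gamma prior and quadratic loss, $1-l^{-1/3}$ |
|---|---|---|---|
| 10 | 2.679 | 62.7% | 53.6% |
| 20 | 3.622 | 72.4% | 63.2% |
| 50 | 5.475 | 81.7% | 72.9% |
| 100 | 7.553 | 86.8% | 78.5% |

The third column is also the supremum of the saving that any stress policy can make over the optimal BSPAA. These values are approached with extreme priors and costs, and they do not predict the saving in a given application. They show that the small savings tabulated in [3] reflect the parameter values chosen there.

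## 7. Conclusion

For exponential lifetimes under type-I censoring, with an independent acceleration factor uniform on $(1,l)$, control of the stress can reduce the Bayes risk by at most the factor $(1+\sqrt{2l-1})/2$. The BSPAA approaches this factor in some instances and loses it to the reversed rule in others. A search for an optimal plan should therefore try both directions of the threshold.

We have not determined the exact constant within the gamma and quadratic family, or for a general prior of $\phi$ when $C_t>0$. The bound does not cover plans that withdraw items or stop at will, or priors under which $\lambda$ and $\phi$ are dependent.

## Appendix A. Proof of Lemma 3.4

We construct $K$ with $E[K]=G$ and a number $\kappa\ge E[\kappa_K]$ such that

$$\log(l\kappa)+1-\kappa\rho\ge0. \tag{A.1}$$

This suffices. For $1\le z\le\rho$, we have $P(Y>z)=(\rho-z)/(\rho-1)$. Since $l-1=G(\rho-1)$, the right side of (9) equals $\log(l/z)/(\rho-1)$. By (A.1),

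$$\log(l/z)=\log(l\kappa)-\log(\kappa z)\ge\log(l\kappa)+1-\kappa z\ge\kappa(\rho-z),$$

which gives (9). For $z<1$ both sides of (9) take their values at $z=1$. For $z>\rho$ the left side is zero.

**Case 1: $\rho\le5$.** Put $r=\rho-1$. Let $K=3$ with probability $r/4$, and $K=1$ otherwise. Then $E[K]=G$, and we take $\kappa=E[\kappa_K]=1-r/8$. Since $l=1+r+r^2/2$, the left side of (A.1) is

$$\Delta(r)=\log(1+r+r^2/2)+\log(1-r/8)-7r/8+r^2/8.$$

Now $\Delta(0)=0$, and for $0\le r\le4$,

$$
\Delta'(r)=r\Big[\frac14-\frac1{8(8-r)}-\frac r{2+2r+r^2}\Big]\ge r\Big[\frac14-\frac1{32}-\frac1{2+2\sqrt2}\Big]\ge0.
$$

**Case 2: $\rho>5$.** Write $G-1=j+q$ with an integer $j\ge2$ and $0\le q<1$. Let $K-1$ equal $j+1$ with probability $q$, and $j$ otherwise. Then $E[K]=G$ and

$$(G-1)E[\kappa_K]=1+\frac{q(1-q)}{j(j+1)}\le\frac{25}{24}.$$

Hence $E[\kappa_K]\le25/(12(\rho-1))\le3/\rho$. Take $\kappa=3/\rho$. Since $l>\rho^2/2$, we get $l\kappa>7.5>e^2$, and (A.1) follows. ∎

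## Appendix B. Proof of Theorem 4.1

Throughout this appendix $C_a=0$. We write $P_\lambda$ for probability given $\lambda$, and $\delta$ for the indicator that the stress is raised.

### B.1 Exposure and cost

For a BSPAA, let $x=x(\phi)$ be its total exposure when no item fails:

$$
x=nt_2\quad(m=0),\qquad x=n[t_1+\phi(t_2-t_1)]\quad(m\ge1).
$$

Let $M=\#\{i:X_i\le x/n\}$. Without sampling, put $x=M=0$. No item ever receives more exposure than $x/n$, and every item receives this exposure if none fails. Therefore

$$
D\le M,\qquad D=0\iff M=0,\qquad D=M\ \text{ for conventional plans}. \tag{B.1}
$$

**Lemma B.1.** *Fix the priors, with $E[\lambda]<\infty$. Let $B>0$ and $0<b<E[\lambda]$. There is a value of $C_t$ such that every conventional plan satisfies*

$$E[D]+C_tE[\tau]\ge b\,E[\min\{x,B\}].$$

*Proof.* Condition on $\phi$. By (B.1), the mean of $D$ is $g_n(x)=nE[1-e^{-\lambda x/n}]$. Since $g_n(B)\to BE[\lambda]$, there is $n_0$ such that $g_n(B)\ge bB$ for $n\ge n_0$. The function $g_n$ is concave and nondecreasing, and vanishes at $0$. So $g_n(x)\ge b\min\{x,B\}$ for these $n$.

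For $n<n_0$ we have $t_2\ge x/(n_0l)$. The mean of $\tau$ is then at least $g(x)=E[\min\{X_1/l,\ x/(n_0l)\}]$. This function has the same three properties, and $g(B)>0$. Take $C_t=bB/g(B)$. ∎

**Lemma B.2.** *Fix $s,u>0$, an integer $k\ge1$, and all parts of an instance except $C_s$, with $E[\lambda]<\infty$. Put $C_s=v_s+n^{-2}$. Consider the BSPAA or the reversed plan with $t_1=s/n$, $t_2=(s+u)/n$ and $m=1$ that rejects exactly when $D\ge k$. As $n\to\infty$, its Bayes risk tends to*

$$
E\big[v_sD+h(\lambda)\mathbf 1\{D<k\}+C_r\mathbf 1\{D\ge k\}\big], \tag{B.2}
$$

*computed in the following model. Given $(\lambda,\phi)$, the count $D_1$ is Poisson with mean $\lambda s$. Given also $D_1$, the count $D-D_1$ is Poisson with mean $\lambda\phi^\delta u$.*

*Proof.* The costs $n(C_s-v_s)$ and $C_t\tau$ are $O(1/n)$. Given $(\lambda,\phi)$, the binomial counts converge in law to the stated Poisson counts, and their means converge too. Dominated convergence applies, because $E[D\mid\lambda,\phi]\le\lambda(s+lu)$ and $E[h(\lambda)]<\infty$. ∎

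In this Poisson model,

$$E[D]\le(s+u)E[\lambda]+lu\,E[\lambda\delta]. \tag{B.3}$$

None of the lower bounds in Appendices B and C uses $C_s$. We may therefore choose $n$ and $C_s$ last, and bring the risk of the plan in Lemma B.2 as close to (B.2) as we wish.

### B.2 A nearly linear terminal risk

Fix an integer $k\ge2$. Let $\mu$ be the image of Lebesgue measure on $(\rho/\sqrt k,\rho)$ under $y\mapsto k/y$. It has mass less than $\rho$ and is supported on $[k/\rho,\ k^{3/2}/\rho]$. Define

$$f(x)=\int P(\mathrm{Poisson}(\lambda x)<k)\,\mu(d\lambda).$$

Then

$$|f(x)-(\rho-x)^+|\le2\rho/\sqrt k\qquad\text{for all }x\ge0. \tag{B.4}$$

To see this, let $W$ be gamma with shape and rate $k$, so that $P(\mathrm{Poisson}(kx/y)<k)=P(y>x/W)$. Integrating over all $y\in(0,\rho)$ gives $E[(\rho-x/W)^+]$, which differs from $f(x)$ by at most $\rho/\sqrt k$. Also $|(\rho-x/W)^+-(\rho-x)^+|\le\rho|W-1|$ and $E|W-1|\le k^{-1/2}$. This proves (B.4).

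For small $\varepsilon>0$, put

$$h(\lambda)=\varepsilon^{1/3}(\lambda/\varepsilon)^k,\qquad C_r=\varepsilon^{2/3-k}.$$

The prior of $\lambda$ has three components:

- the measure $\mu(d\lambda)/h(\lambda)$, whose mass is $O(\varepsilon^{k-1/3})$;
- an atom of mass $\omega\in\{0,\varepsilon^k\}$ at $\Lambda=\varepsilon^{-k}$;
- an atom at $\varepsilon$ with the remaining mass $\pi_0=1-O(\varepsilon^{k-1/3})$.

The symbols $O$ and $o$ refer to $\varepsilon\to0$ with $k$ fixed.

**Lemma B.3.** *For all sufficiently small $\varepsilon$, every BSPAA has terminal risk at least $E[f(x)]$, whatever its decision function.*

*Proof.* Given $\phi$, the likelihood is proportional to $\lambda^De^{-\lambda e_0}$, where $e_0\ge0$ is the total exposure. So for $\lambda\ge\varepsilon$,

$$P_\lambda(\text{reject},\,D<k)\le(\lambda/\varepsilon)^{k-1}P_\varepsilon(\text{reject}).$$

Since $C_r\varepsilon^{k-1}\to\infty$, we have $\pi_0C_r\ge\int(\lambda/\varepsilon)^{k-1}\mu(d\lambda)$ for small $\varepsilon$. The terminal risk is then at least

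$$
\int P_\lambda(\text{accept})\,\mu(d\lambda)+\pi_0C_rP_\varepsilon(\text{reject})\ \ge\ \int P_\lambda(D<k)\,\mu(d\lambda).
$$

Regard each $X_i$ as the first point of a Poisson process of rate $\lambda$. This shows that, given $(\lambda,\phi)$, the count $M$ is stochastically smaller than a Poisson variable with mean $\lambda x$. Since $D\le M$, the last integral is at least $E[f(x)]$. ∎

For an upper bound, take $u=1$ and $s\le1$ in the Poisson model of Lemma B.2. The contributions to the terminal risk are as follows.

- Lots with $\lambda=\varepsilon$ contribute at most $h(\varepsilon)+C_r[\varepsilon(s+l)]^k=o(1)$.
- Rejection of the other lots contributes at most $C_r(1-\pi_0)=o(1)$.
- Acceptance of lots with $\lambda=\Lambda$ contributes at most $\omega h(\Lambda)P(\mathrm{Poisson}(\Lambda)<k)=o(1)$.
- Acceptance of the remaining lots contributes $\int P_\lambda(D<k)\,\mu(d\lambda)$.

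On the event $\delta=1$, the count $D-D_1$ is Poisson with mean $\lambda\phi$. Hence, by (B.3), the risk (B.2) is at most

$$
v_s(1+s)E[\lambda]+v_s\,l\,E[\lambda\delta]+E[f(\phi)]+\int P_\lambda(\delta=0)\,\mu(d\lambda)+o(1). \tag{B.5}
$$

### B.3 Proof of part 1

Take $\omega=\varepsilon^k$ and $v_s=1$. Since $\omega\Lambda=1$, we have $E[\lambda]>1$ and $E[\lambda]\to1$. Choose $C_t$ by Lemma B.1, with $b=1$ and $B=\rho$. Lemma B.3, (B.4) and the identity $\min\{x,\rho\}+(\rho-x)^+=\rho$ give

$$\min\{R_1,R_2\}\ge\rho-2\rho/\sqrt k.$$

Now use the BSPAA of Lemma B.2 with $s=\varepsilon$. Here $\delta=\mathbf 1\{D_1=0\}$, so $P_\lambda(\delta=0)\le\lambda\varepsilon$ and

$$E[\lambda\delta]\le E[\lambda\mathbf 1\{\lambda\ne\Lambda\}]+e^{-\Lambda\varepsilon}=o(1).$$

By (B.4), (B.5) and (11), its limiting risk is at most $\rho/G+2\rho/\sqrt k+o(1)$. Choose $k$ large, then $\varepsilon$ small, then $C_t$ as above, and finally $n$ large. This gives $\min\{R_1,R_2\}>G'R_B$. ∎

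### B.4 Proof of part 2

Take $\omega=0$, $v_s=1/\varepsilon$ and $C_t=0$. By (B.1) and concavity, every BSPAA satisfies

$$
v_sE[D]\ge\frac{\pi_0}{\varepsilon}E[1-e^{-\varepsilon x}]\ge\pi_0\frac{1-e^{-\varepsilon\rho}}{\varepsilon\rho}\,E[\min\{x,\rho\}].
$$

Lemma B.3 and (B.4) then give $R_B\ge\rho-2\rho/\sqrt k-o(1)$.

Now use the reversed plan of Lemma B.2 with $s=k^{-1/2}$. Here $\delta=\mathbf 1\{D_1\ge1\}$. We have

$$v_sE[\lambda]=1+o(1),\qquad v_sE[\lambda\delta]\le\varepsilon s+O(\varepsilon^{k-4/3})=o(1).$$

On the support of $\mu$, $P_\lambda(\delta=0)=e^{-\lambda s}\le e^{-\sqrt k/\rho}$. By (B.4), (B.5) and (11), the limiting risk is at most

$$\rho/G+(1+2\rho)/\sqrt k+\rho e^{-\sqrt k/\rho}+o(1).$$

Choosing $k$, $\varepsilon$ and $n$ in this order gives $R_B>G'R_{\rm rev}$. ∎

## Appendix C. Proof of Theorem 5.1

Let $\lambda$ be gamma with shape and rate both equal to $\varepsilon$, so that $E[\lambda]=1$. Put

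$$h(\lambda)=\lambda^2/\varepsilon,\qquad C_r=\varepsilon^{-1/2},\qquad v_s=1,\qquad C_a=0.$$

Choose $C_t$ by Lemma B.1, with $b=1-\varepsilon$ and $B=2$. Let $\gamma(x)=(\varepsilon/(\varepsilon+x))^\varepsilon$. By (B.1), every BSPAA satisfies

$$
P(D=0\mid\phi)=\gamma(x),\qquad E[h(\lambda)\mathbf 1\{D=0\}\mid\phi]=\frac{(1+\varepsilon)\gamma(x)}{(\varepsilon+x)^2}. \tag{C.1}
$$

**Conventional plans.** The event $D=0$ is a single data point, at which the plan accepts or rejects. So the risk given $\phi$ is at least

$$(1-\varepsilon)\min\{x,2\}+\gamma(x)\min\{\varepsilon^{-1/2},\ (\varepsilon+x)^{-2}\}.$$

Let $c=\min_{y>0}(y+y^{-2})=3\cdot2^{-2/3}$, which is less than $2$. As $\varepsilon\to0$, $\gamma\to1$ uniformly on $[0,2]$. The displayed expression is therefore at least $c-o(1)$, uniformly in $x\ge0$. Hence $\min\{R_1,R_2\}\ge c-o(1)$.

**The adaptive plan.** Use the BSPAA of Lemma B.2 with $k=1$, $s=\sqrt\varepsilon$ and $u=(2/l)^{1/3}$. Then $x=s+\phi u$. Since

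$$E[\lambda\delta]=\big(\varepsilon/(\varepsilon+s)\big)^{1+\varepsilon}\to0,$$

(B.3) gives $E[D]\le u+o(1)$. By (C.1), rejection contributes at most $\varepsilon^{-1/2}[1-\gamma(s+lu)]=o(1)$. Acceptance contributes at most $(1+\varepsilon)u^{-2}E[\phi^{-2}]$, and $E[\phi^{-2}]=1/l$. The limiting risk is therefore at most

$$u+\frac1{lu^2}+o(1)=c\,l^{-1/3}+o(1).$$

Taking $\varepsilon$ small and then $n$ large completes the proof. ∎

## Appendix D. Proof of Theorem 5.2

All limits are as $l\to\infty$. Put $L=\log l$, $n=\lceil l\rceil$ and $k=n/8$. Take $C_a=v_s=0$ and

$$C_s=1/n,\qquad C_t=l/L^2,\qquad C_r=l\,8^k.$$

Let $\lambda=8$ with probability $\omega=1/C_r$, and $\lambda=1$ otherwise. Let $h$ be positive and increasing, with $h(1)=1$ and $h(8)=lC_r$.

**The adaptive plan.** Take $n$ items, with $t_1=L/n$, $t_2=n$ and $m=\lceil3L\rceil$. Reject exactly when $D_1\ge m$ and $S\le n/3$, where $S=\sum_iX_i$. This event is observable, because the stress stays normal when $D_1\ge m$, and $t_2>n/3$.

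The binomial count $D_1$ has mean at most $L$ when $\lambda=1$. For large $l$, it has mean at least $7L$ when $\lambda=8$. Markov's inequality applied to $e^{\pm D_1}$ gives

$$
P_1(D_1\ge m)\le e^{(e-1)L-3L}\le1/l,\qquad P_8(D_1<m)\le e^{3L-7(1-1/e)L}\le1/l.
$$

The Chernoff bound for the mean of $n$ standard exponential variables at level $y$ is $(ye^{1-y})^n$. Taking $y=1/3$ and $y=8/3$ gives

$$P_1(S\le n/3)\le(2/3)^n,\qquad P_8(S>n/3)\le(2/3)^n.$$

Since $8^{1/8}\cdot 2/3<1$, the terminal risk is at most

$$h(1)+C_r(2/3)^n+\omega C_r+\omega h(8)\big[1/l+(2/3)^n\big]=3+o(1).$$

Let $H_n=\sum_{i\le n}1/i$. Given $\lambda$, $\phi$ and $D_1$, the mean time from $t_1$ to the last failure is at most $H_n/\phi^\delta$. Therefore

$$
E[\tau]\le\frac Ln+H_n\big(E[\phi^{-1}]+P(D_1\ge m)\big)\le\frac Ln+H_n\Big(\frac L{l-1}+\frac1l+\omega\Big)=(1+o(1))\frac{L^2}l.
$$

The items cost $1$ in total. Hence $R_B\le5+o(1)$.

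**Conventional plans.** Consider a conventional plan with $N$ items whose period at normal stress has length $s$. Thus $s=t_2$ for a CBSP, $s=t_1$ for a CBSPA, and $s=0$ without sampling. Let $D'$ be the number of failures in this period.

**Case 1: $Ns\ge n/128$.** We have $E[\tau]\ge(1-\omega)(1-e^{-s})\ge\min\{s,1\}/2$. If $s\ge1$, the risk is at least $C_t/2\ge\sqrt{C_t}/8$. If $s<1$, it is at least

$$\frac Nn+\frac{C_ts}2\ge2\sqrt{\frac{C_tNs}{2n}}\ge\frac{\sqrt{C_t}}8.$$

**Case 2: $Ns<n/128$.** When $\lambda=8$, the mean of $D'$ is at most $8Ns<k/2$. So $P_8(D'\le k)\ge1/2$, and this event is independent of $\phi$.

The parameter pairs $(8,\phi)$ and $(1,8\phi)$ have the same failure rate at the raised stress. Their likelihood ratio is $8^{D'}e^{-7w_1}\le8^{D'}$, where $w_1$ is the total time on test at normal stress. Integrating over $1<\phi<l/8$ gives

$$P_8(\text{reject},\ D'\le k,\ \phi<l/8)\le8^{k-1}P_1(\text{reject}).$$

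The terminal risk is therefore at least

$$
l\,P_8(\text{accept})+(1-\omega)\,l\,8^kP_1(\text{reject})\ \ge\ l\,P_8(D'\le k,\ \phi<l/8)\ \ge\ \frac l2\cdot\frac{l/8-1}{l-1}.
$$

For large $l$ this exceeds $\sqrt{C_t}/8$.

The two cases give $\min\{R_1,R_2\}\ge\sqrt l/(8\log l)$. Together with $R_B\le5+o(1)$, this proves the theorem. ∎
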